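# Size versus integrality gap of extended formulations for small cliques with nonnegative edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear relaxations of the problem of choosing at most $b$ of $p$ nodes so as to maximize a sum of nonnegative edge weights. Let $s\ge 8$ be a fixed integer, let $p$ be large, and let $b$ lie between a large constant and a small power of $p$. We prove that the least integrality gap of an extended formulation with at most $p^s$ inequalities lies between $b/(4s)$ and $b/(4(s-7))$. Symmetric formulations of that size cannot do asymptotically better than $b/(2(s-1))$. In the same range, the initial relaxation of Park, Lee and Park has gap asymptotic to $b/2$. It is asymptotically optimal among symmetric formulations with fewer than $\binom p3$ inequalities, and asymptotically within a factor of two of every formulation of quadratic size.

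*Keywords:* Extended formulation; Integrality gap; Edge-weighted clique; Densest subgraph; Symmetry

## 1. Introduction

Let $(V,E)$ be the complete graph on $p$ nodes, with edge weights $c\ge0$. The edge-weighted maximal clique problem asks for
$$\mathrm{OPT}(c)=\max\{c(E(S)) : S\subseteq V,\ |S|\le b\},$$
where $E(S)$ is the set of edges inside $S$. Let $\mathrm{CP}_b$ be the convex hull of the incidence vectors of these edge sets.

Park, Lee and Park, 1996, added node variables $x_i$ to the edge variables $y_{ij}$. Their cutting-plane algorithm starts from the following relaxation with $O(p^2)$ inequalities:
$$
\text{(P1)}\qquad
\begin{aligned}
&0\le y_{ij}\le x_i,\quad x_i+x_j-y_{ij}\le1 &&(i\ne j),\\
&\textstyle\sum_{j\ne i}y_{ij}\le(b-1)x_i &&(i\in V),\\
&\textstyle a\sum_i x_i-\sum_e y_e\le a(a+1)/2 &&(a=1,\dots,p-2).
\end{aligned}
$$
They found extended formulations much more effective than formulations in the edge variables alone. We ask how strong an extended formulation of a given size can be.

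A *relaxation* is a polyhedron $Q$ together with a linear map $\pi$ such that $\mathrm{CP}_b\subseteq\pi(Q)\subseteq\mathbb R^E$. It may depend on $p$ and $b$, but not on $c$. Its *size* is its number of inequalities; as usual, variables and equations are not counted. Its *gap* is
$$\sup\{c\cdot y/\mathrm{OPT}(c): y\in\pi(Q),\ c\ge0,\ c\ne0\}.$$

Our main result determines the best gap up to an additive constant in the exponent of the size. For every integer $s\ge8$ there are $b_0$ and $\kappa>0$ such that, for large $p$ and $b_0\le b\le p^\kappa$,
$$\frac{b}{4s}\ \le\ \text{least gap of a relaxation of size at most }p^s\ \le\ \frac{b}{4(s-7)}. \tag{1}$$

For symmetric relaxations, which include those of Sherali–Adams type, the corresponding value is asymptotically $b/(2(s-1))$. In this range, a gap of $b/r$ with $r$ fixed therefore costs $p^{r/4+O(1)}$ inequalities in general and $p^{r/2+O(1)}$ under symmetry. The saving is obtained by hashing sets of nodes.

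Section 2 discusses earlier work. Section 3 proves the lower bounds. Section 4 proves a counting result for weighted graphs, which Section 5 uses to construct the new formulation. Section 6 compares natural, symmetric and general formulations, and Section 7 lists what remains open.

We use the following notation. For $F\subseteq E$, $V(F)$ is the set of ends of its edges. We write $c(v,T)=\sum_{u\in T\setminus\{v\}}c_{uv}$. The family of all $b$-subsets of $V$ is $\mathcal S$.

Given a relaxation, choose for each $S\in\mathcal S$ a point $z^S\in Q$ that projects to the incidence vector of $E(S)$. The *slack function* $\beta_j:\mathcal S\to\mathbb R_+$ records the slack of the $j$th inequality at $z^S$. The relaxation is *symmetric* if the points can be chosen so that the set of slack functions is invariant under permutations of $V$. This holds for (P1).

## 2. Previous studies

Dijkhuizen and Faigle, 1993, studied the natural formulation. After Park, Lee and Park, further facets of the extended polytope were found by Macambira and de Souza, 2000, and Sørensen, 2004.

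The study of the size of arbitrary formulations goes back to Yannakakis, 1991. Braun et al., 2015, proved approximation limits for the clique problem, with negative weights on non-edges. For constraint satisfaction, Chan et al., 2016, showed that polynomial-size formulations are no stronger than a constant number of levels of the hierarchy of Sherali and Adams, 1990. Kothari and Lin, 2026, and Pelleriti and Pokutta, 2026, give nearly exponential and exponential bounds for constraint satisfaction and related problems. These results do not give the exponent in (1).

With 0–1 weights our problem is the densest subgraph problem. Bhaskara et al., 2010, gave upper bounds using Sherali–Adams type relaxations. Bhaskara et al., 2012, and Chlamtáč and Manurangsi, 2018, gave lower bounds for that hierarchy on random graphs. Kaibel et al., 2012, used hashing to beat all symmetric exact formulations for matchings and cycles of logarithmic size. We know of no earlier result that identifies the leading constant in (1), or shows that symmetry changes it.

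Our lower bound uses pseudo-calibration (Barak et al., 2019) and a decomposition of the kind introduced by Göös et al., 2016. Brown-Cohen and Raghavendra, 2020, first combined these tools, for random constraint satisfaction. They decompose functions of the instance. We decompose the slack functions, using a convex potential chosen to give the sharp constant. Lemma 3.1 is a concentration bound in the style of Kim and Vu, 2000.

Our upper bound needs a weighted counting result, Proposition 4.2. Its two-node case is essentially a theorem of Janzer, Sudakov and Tomon, 2022, and Lemma 4.1 adapts their use of the balanced caterpillars of Bukh and Conlon, 2018. Alon and Shikhelman, 2016, proved a related bound for cliques in graphs that exclude a complete bipartite graph. The hash functions are of a standard type (Carter and Wegman, 1979), and we reduce their number by the sampling argument of Newman, 1991.

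## 3. Lower bounds on the gap

Fix an integer $k\ge2$, a number $0<\alpha<1/(k-1)$, and $\eta>0$ with $\alpha(k-1)+2\eta<1$. Put
$$D=\binom k2,\qquad \xi=\frac{\eta}{4(D+1)},\qquad \theta=p^{-\xi},\qquad A=2^Db^k .$$
Throughout this section $k\le b\le p^\kappa$. We take $\kappa>0$ so small that, for large $p$, we have $A\le p^{\xi/4}$ and $b/(p-k)\le p^{\eta-1}$.

Let $G$ be the random graph with edge probability $\rho=p^{-\alpha}$, and let $G_e$ be the indicator of $e\in G$. Set $\chi_e=G_e/\rho-1$ and $\chi_F=\prod_{e\in F}\chi_e$. Call $F\subseteq E$ *small* if $|V(F)|\le k$. A $b$-set contains at most $A$ small edge sets. For any $S\subseteq V$, define
$$X(S)=\sum_{F\subseteq E(S)\text{ small}}\chi_F,\qquad W(S)=\sum_{F\subseteq E(S)\text{ small}}|\chi_F|,\qquad Y=X+\theta W .$$
If $|R|\le k$, then $X(R)=\prod_{e\in E(R)}G_e/\rho\ge0$.

An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $N$, it fails with probability at most $p^{-N}$ for large $p$. The threshold on $p$ depends only on $N$ and the fixed parameters. We may therefore intersect polynomially many such events.

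**Lemma 3.1.** *Let $a_F\ge0$ be given for the nonempty small sets $F$. Suppose that $\sum_F a_F\le A$ and that $\sum_{F\supseteq F'}a_F\le Ap^{-\eta}\rho^{|F'|}$ for every nonempty $F'$. Then w.o.p.*
$$\Big|\sum_Fa_F\chi_F\Big|\le\theta\qquad\text{and}\qquad\sum_Fa_F|\chi_F|\le p^{\xi/2}.$$

**Proof.** Fix an even integer $\ell$, and put $\lambda=Ap^{-\eta}\le p^{-\eta/2}$. For a sequence $F_1,\dots,F_\ell$, let $U_i=\bigcup_{j<i}F_j$. Since $\mathbb E|\chi_e|^j\le2\rho^{1-j}$ for $j\ge1$,
$$\mathbb E\prod_i|\chi_{F_i}|\le2^{D\ell}\prod_i\rho^{-|F_i\cap U_i|}.$$
For any set $U$ of at most $D\ell$ edges,
$$\sum_{F\cap U=\emptyset}a_F\le A,\qquad\sum_{F\cap U\ne\emptyset}a_F\rho^{-|F\cap U|}\le2^{D\ell}\lambda .$$
Summing over $F_\ell,\dots,F_1$ in turn gives $\mathbb E(\sum a_F|\chi_F|)^\ell=O(A^\ell)=O(p^{\xi\ell/4})$.

In the signed moment, a sequence contributes only if each of its edges occurs at least twice. Call $F_i$ new if it misses $U_i$, and old otherwise. The new sets are pairwise disjoint, and in a contributing sequence each of them meets an old set. An old set meets at most $D$ new sets, so at least $\ell/(D+1)$ sets are old. Hence
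$$\mathbb E\Big(\sum a_F\chi_F\Big)^\ell=O\big(A^\ell\lambda^{\ell/(D+1)}\big)=O(p^{-7\xi\ell/4}).$$
Both claims follow from Markov's inequality with $\ell$ large. □

Define the potential
$$q(j)=\sum_{i=0}^{j-1}\big(\alpha\min\{i,k-1\}+\eta\big).$$
Its increments are less than $1-\eta$. Suppose that $F$ is small, nonempty and disjoint from $E(R)$, and let $T=V(F)\setminus R$. Then
$$q(|R|+|T|)-q(|R|)\ge\alpha|F|+\eta. \tag{2}$$
To see this, add the nodes of $T$ to $R$ one at a time. A node added to a set of $i$ nodes brings at most $\min\{i,k-1\}$ edges of $F$.

A probability distribution $\nu$ on $\mathcal S$ is *$R$-spread* if $|R|\le k$, $\nu(R\subseteq S)=1$, and
$$\nu(T\subseteq S)\le p^{\,q(|R|)-q(|R|+|T|)}\quad\text{for all }T\subseteq V\setminus R.$$
For example, let $R\subseteq\Delta$ with $|\Delta|\le k$. The uniform distribution on $\{S:S\cap\Delta=R\}$ is $R$-spread, because the probability in question is at most $(b/(p-k))^{|T|}$.

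**Lemma 3.2.** *If $\nu$ is $R$-spread, then w.o.p. $|\mathbb E_\nu X-X(R)|\le\theta W(R)$, and consequently $\mathbb E_\nu Y\ge X(R)\ge0$.*

**Proof.** Split each small set into its parts inside and outside $E(R)$. This gives
$$\mathbb E_\nu X=\sum_{F_0\subseteq E(R)}\chi_{F_0}\Big(1+\sum_F\nu(V(F)\subseteq S)\,\chi_F\Big),$$
where $F$ ranges over the nonempty sets disjoint from $E(R)$ for which $F\cup F_0$ is small.

The coefficients of an inner sum add up to at most $A$. If some of its terms have $F\supseteq F'\neq\emptyset$, their coefficients add up to at most $A\,\nu(V(F')\subseteq S)$. By (2), this is at most $Ap^{-\eta}\rho^{|F'|}$. Lemma 3.1 now bounds each inner sum by $\theta$ in absolute value, which proves the first claim. The second follows because $W(S)\ge W(R)$ for $S\supseteq R$. □

Below, $\mathbb E_S$ denotes the uniform average over $\mathcal S$.

**Lemma 3.3.** *Let $s>0$ satisfy*
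$$q(k+1)+s+\eta\le(k+1)(1-\eta). \tag{3}$$
*For every function $\beta:\mathcal S\to[0,1]$, w.o.p. $\mathbb E_S[\beta Y]\ge-\theta p^{-s}$.*

**Proof.** We decompose $\beta$ without reference to $G$. Start with $\beta'=\beta$, and write $f(R)=\mathbb E_S[\beta'(S)\mathbf 1(R\subseteq S)]$. Choose $R\subseteq V$ maximizing $f(R)p^{q(|R|)}$, and stop if the maximum is at most $p^{-s-\eta}$.

Otherwise $|R|\le k$. Indeed, $f(R)\le p^{-(1-\eta)|R|}$, the function $q(j)-(1-\eta)j$ is decreasing, and (3) holds. By maximality, the distribution proportional to $\beta'(S)\mathbf 1(R\subseteq S)$ is $R$-spread. Remove this piece from $\beta'$ and repeat.

No $R$ is chosen twice, so at most $(p+1)^k$ pieces are removed. By Lemma 3.2, w.o.p. all of them contribute nonnegatively to $\mathbb E_S[\beta Y]$.

For the final $\beta'$, put $a_F=p^{s+\eta}f(V(F))$. The stopping rule gives $\sum_F a_F\le A$ and $\sum_{F\supseteq F'}a_F\le Ap^{-q(|V(F')|)}$. By (2) with $R=\emptyset$, Lemma 3.1 applies. Thus w.o.p.
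$$\mathbb E_S[\beta'Y]\ge-\mathbb E_S[\beta'W]\ge-p^{-s-\eta}(1+p^{\xi/2})\ge-\theta p^{-s}.\qquad\square$$

**Theorem 3.4.** *Fix an integer $k\ge2$ and real numbers $0<\alpha<1/(k-1)$ and $\varepsilon>0$. Consider either of the following classes.*

1. *The relaxations of size at most $p^s$, where $s$ is fixed and $0<s<k+1-\alpha\big(\binom{k+1}2-1\big)$.*
2. *The symmetric relaxations of size less than $\binom p{k+1}$.*

*There is $\kappa>0$ such that, for large $p$ and $k\le b\le p^\kappa$, every relaxation in the class has gap at least $(1-\varepsilon)\alpha(b-1)/2$, already on 0–1 weights.*

**Proof.** We first find a signed function $\mu$ on $\mathcal S$ such that w.o.p.
$$\sum_S\mu(S)\beta_j(S)\ge0\quad\text{for all }j. \tag{4}$$

In case 1, choose $\eta$ small enough for (3). Ignore the slack functions that vanish identically. Scale each other $\beta_j$ to have maximum 1, attained at $S_j$. By Lemma 3.3, (4) holds for
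$$\mu(S)=\frac{Y(S)}{|\mathcal S|}+\theta p^{-s}\,|\{j:S_j=S\}|.$$

In case 2, the stabilizer of $\beta_j$ in the symmetric group on $V$ has index less than $\binom p{k+1}$. For fixed $k$ and large $p$, such a subgroup contains all even permutations that fix pointwise some set $\Delta$ of at most $k$ nodes (Dixon and Mortimer, 1996, Theorem 5.2B). Hence $\beta_j(S)$ depends only on $S\cap\Delta$, and $\beta_j$ is a nonnegative combination of at most $2^k$ spread distributions. By Lemma 3.2, (4) holds for $\mu=Y/|\mathcal S|$.

The uniform distribution is $\emptyset$-spread. So w.o.p. $|\mathbb E_SX-1|\le\theta$ and, by Lemma 3.1, $\mathbb E_SW\le1+p^{\xi/2}$. In both cases, therefore, $\sum_S\mu(S)=1+o(1)$. The affine combination
$$z=\sum_S\mu(S)z^S\Big/\sum_S\mu(S)$$
satisfies the equations of $Q$, and by (4) it satisfies the inequalities.

Let $y=\pi(z)$. Apply Lemma 3.2 to the uniform distribution on the sets containing both ends of $e$. W.o.p., for all $e$,
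$$y_e\ge(1-o(1))\,\frac{\binom b2}{\binom p2}\cdot\frac{G_e}{\rho}.$$
Take $c_e=G_e$. With probability tending to 1, $G$ has $(1+o(1))\rho\binom p2$ edges, and then $c\cdot y\ge(1-o(1))\binom b2$.

Finally, let $r=\lceil(1+\varepsilon/2)b/\alpha\rceil$. Some $b$-set spans $r$ edges of $G$ with probability at most $p^b(b^2\rho)^r$, which tends to 0 if $\kappa$ is small. So with probability tending to 1 we also have $\mathrm{OPT}(c)<(1+\varepsilon/2)b/\alpha$, and the bound follows. □

## 4. Counting subgraphs under sparse weights

Fix an integer $\sigma\ge3$ and $0<\varepsilon<1/4$, and put $n=2\sigma+1$. For $t\ge2$, call $c\ge0$ *$t$-sparse* if
$$c(E(U))\le(1-\varepsilon)|U|\quad\text{whenever }|U|\le t.$$
In particular, all weights are then at most 2.

**Lemma 4.1.** *Fix $w,\eta>0$ and $d_1,d_2\ge0$. There is $t$ such that the following holds for large $p$ and every $t$-sparse $c$. Let $Z\subseteq V$ with $|Z|\le n$, let $V_1,V_2\subseteq V\setminus Z$, and let $H\subseteq V_1\times V_2$ be nonempty. Suppose that*

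1. *$u\ne v$ and $c_{uv}\ge w$ for all $(u,v)\in H$;*
2. *$c(v,Z)\ge1-w-d_i$ for all $v\in V_i$, $i=1,2$;*
3. *$|H|\ge p^{d_1+\eta}|V_2|$ and $|H|\ge p^{d_2+\eta}|V_1|$.*

*Then $|H|\le p^{-w}|V_1||V_2|$.*

**Proof.** Suppose not. Put $D_1=|H|/(2|V_2|)$ and $D_2=|H|/(2|V_1|)$. Then
$$D_i\ge p^{d_i+\eta}/2,\qquad D_i/|V_i|\ge p^{-w}/2 .$$
View $H$ as a bipartite graph on disjoint copies of $V_1$ and $V_2$. Repeatedly delete nodes of $V_2$ of degree below $D_1$ and nodes of $V_1$ of degree below $D_2$. Fewer than $|H|$ edges are lost, so a nonempty subgraph with these minimum degrees remains.

We build a tree as follows. Take a path $1,\dots,M$ with $M\ge2$ and $M\eta>3w$, and give its vertices types 1 and 2 alternately. Let $a_m=d_i$ when $m$ has type $i$. Put $L_0=0$ and $L_m=\lceil(a_1+\dots+a_m)/w\rceil$. Attach $L_m-L_{m-1}$ leaves to vertex $m$, and one extra leaf to each end of the path. A leaf has the type opposite to that of its neighbor. The number $L$ of leaves satisfies $wL\le\sum_ma_m+3w$.

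Let $I$ be an interval of the path. It meets $|I|+1$ edges of the path extended by the two extra leaves, and at least $\sum_{m\in I}a_m/w-1$ other edges. Therefore
$$w\cdot(\text{number of tree edges meeting }I)\ge\sum_{m\in I}(w+a_m). \tag{5}$$
Splitting into maximal intervals shows that (5) holds for every $I\subseteq\{1,\dots,M\}$.

Embed the tree greedily in the remaining subgraph, respecting types and using distinct nodes of $V$. For large $p$, a vertex of type $i$ has at least $D_i/2$ choices. A leaf of type $i$ has at most $|V_i|$ possible images. Hence one placement of the leaves is shared by at least
$$\Big(\frac{p^{-w}}4\Big)^L\prod_m\frac{p^{a_m+\eta}}4\ \ge\ 4^{-M-L}p^{M\eta-3w}$$
embeddings. This number tends to infinity with $p$.

Let $t=\lceil(n+L)(1+1/\varepsilon)\rceil+M$. Start with the set $U$ consisting of $Z$ and the images of the leaves. Add the images of these embeddings to $U$ one at a time. If an embedding brings new nodes at the path positions $I$, then (5) and conditions 1 and 2 show that $c(E(U))$ grows by at least $|I|$.

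While $|U|\le t$, at most $t^M$ of the embeddings lie inside $U$, so a new node can always be found. Stop when the number $N$ of added nodes first exceeds $(n+L)/\varepsilon$. Then $|U|\le t$ and $c(E(U))\ge N>(1-\varepsilon)|U|$, a contradiction. □

A *pattern* of order $k$ is a nonnegative weighting $w=(w_{ij})$ of the pairs of $\{1,\dots,k\}$ such that
$$d_i:=1-\sum_{j\ne i}w_{ij}\ge0\quad\text{for all }i.$$
Let $|w|$ be its total weight. A *copy* of $w$ is a tuple $(v_1,\dots,v_k)$ of distinct nodes with $c_{v_iv_j}\ge w_{ij}$ for all $i\ne j$.

**Proposition 4.2.** *Fix a pattern $w$ of order $k\le n$ and $\eta>0$. There is $t$ such that, for large $p$, every $t$-sparse $c$ has at most $k!\,p^{k-|w|+k\eta}$ copies of $w$.*

**Proof.** Call a nonempty family of copies *rich* if, for each member and each $i$, at least $p^{d_i+\eta}$ members agree with it outside coordinate $i$. We show by induction on $k$ that no family is rich. For $k=1$ this is clear, since $d_1=1$.

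Let $\mathcal F$ be rich with $k\ge2$. Fix a member and an index $i<k$. Let $Z$ be the set of its entries outside coordinates $i$ and $k$. Let $H$ be the set of pairs $(v_i,v_k)$ that complete these entries to a member of $\mathcal F$, and let $V_1,V_2$ be the projections of $H$.

If $w_{ik}>0$, Lemma 4.1 applies with parameters $w_{ik},d_i,d_k$ and gives $|H|\le p^{-w_{ik}}|V_1||V_2|$. If $w_{ik}=0$, this inequality is trivial. Thus
$$|V_1|\ge p^{w_{ik}}|H|/|V_2|\ge p^{d_i+w_{ik}+\eta}.$$
So deleting the last coordinate turns $\mathcal F$ into a rich family for the pattern on $\{1,\dots,k-1\}$. This contradicts the induction hypothesis.

Consequently, we can exhaust all copies of $w$ by repeatedly deleting a class of fewer than $p^{d_i+\eta}$ remaining copies that agree outside some coordinate $i$. Let $w-i$ be the pattern with index $i$ removed. For each $i$, a copy of $w-i$ determines at most one deleted class. The numbers of copies therefore satisfy
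$$N(w)\le\sum_ip^{d_i+\eta}N(w-i),$$
where the empty pattern has one copy. Since $k-|w|=d_i+(k-1-|w-i|)$, the bound follows by induction. Only finitely many parameter choices in Lemma 4.1 were used, so one value of $t$ suffices. □

Call a set $T\subseteq V$ *admissible* for $c$ if
$$c(v,T)\le1\ \text{ for all }v\in T,\qquad\text{and}\qquad|T|-c(E(T))\le\sigma .$$
Subsets of admissible sets are admissible, since deleting a node removes weight at most 1. Also $c(E(T))\le|T|/2$, so admissible sets have at most $2\sigma$ nodes.

Let $\Gamma$ be a vector space over $\mathbb F_2$ with $p^{\sigma+1/2}\le|\Gamma|<2p^{\sigma+1/2}$. For $h:V\to\Gamma$, write $h(T)=\sum_{v\in T}h(v)$.

**Corollary 4.3.** *There is $t$ such that, for large $p$, some family $\mathcal H$ of $O(p^2)$ maps $V\to\Gamma$ has the following property. For every $t$-sparse $c$, some $h\in\mathcal H$ takes each value on at most $2^{4\sigma+1}$ admissible sets.*

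**Proof.** Put $\eta=1/(10n^2)$. Obtain $\bar c$ by rounding each weight down to a multiple of $\eta$. Let $\mathcal L(\bar c)$ consist of the sets $T$ with $|T|\le n$, with $\bar c(v,T)\le1$ for all $v\in T$, and with $|T|-\bar c(E(T))\le\sigma+\eta n^2$. This family contains all sets admissible for $c$.

Each member, in any order, is a copy of one of finitely many patterns with $k-|w|\le\sigma+\eta n^2$. For suitable $t$, Proposition 4.2 gives $|\mathcal L(\bar c)|=O(p^{\sigma+1/5})$, which is at most $p^{\sigma+1/4}$ for large $p$.

Let $h$ be uniformly random and let $r=4\sigma+2$. Among more than $2^{r-1}$ sets, some $r+1$ have incidence vectors that are affinely independent over $\mathbb F_2$. Such sets all receive the same value with probability $|\Gamma|^{-r}$. Hence $h$ takes some value more than $2^{r-1}$ times on $\mathcal L(\bar c)$ with probability at most
$$p^{(\sigma+1/4)(r+1)}|\Gamma|^{-r}\le p^{-1/4}\le\tfrac12 .$$
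Only $2^{O(p^2)}$ vectors $\bar c$ can occur. By the union bound, $O(p^2)$ independent maps include, with positive probability, a suitable one for each of them. □

## 5. A new extended formulation

### 5.1. Variables and constraints

Keep $\sigma,\varepsilon,n,\Gamma,\mathcal H$ and $t$ from Section 4. Increase $t$ if necessary so that $t\ge n+n/\varepsilon+1$. Assume $2n\le b\le p$.

Let $K$ be a constant, to be chosen below. Fix a list $\mathcal G$ of $O(\log p)$ colorings $g:V\to\{1,\dots,K\}$ such that any two distinct nodes have the same color in at most a fraction $2/K$ of the list. By Hoeffding's inequality, $\lceil2K^2\ln p\rceil$ random colorings have this property with positive probability.

Let $\Omega$ be the set of $n$-tuples $\omega$ of distinct nodes. For $0\le k\le2\sigma$, a *cell of level $k$* is a set
$$\{\omega\in\Omega:\ h(\omega_1)+\dots+h(\omega_k)=\gamma,\ \ g(\omega_i)=a_i\text{ for }i\le k\},$$
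where $h\in\mathcal H$, $g\in\mathcal G$, $\gamma\in\Gamma$ and $a\in\{1,\dots,K\}^k$. In particular, $\Omega$ is a cell of level 0.

Besides $y$, the formulation has a variable $\mu(\omega)$, unrestricted in sign, for each $\omega\in\Omega$. We write $\mu(\cdot)$ for the sum over the tuples satisfying the listed conditions. The equations say that $\mu(\Omega)=1$ and that $\mu$ is invariant under permutations of the $n$ coordinates. The inequalities are
$$\mu(C,\ \omega_i=u,\ \omega_j=v)\ge0, \tag{6}$$
$$\mu(C,\ \omega_i=u,\ \omega_j=v)\le\frac2b\,\mu(C,\ \omega_j=v)\quad\text{if }i>k, \tag{7}$$
$$0\le y_{uv}\le b(b-1)\,\mu(\omega_1=u,\ \omega_2=v). \tag{8}$$
In (6) and (7), $C$ ranges over the cells, $k$ is the level of $C$, $i\ne j$, and $u,v\in V$. In (8), $uv$ ranges over $E$.

This is a relaxation. For $S\in\mathcal S$, let $\mu$ be uniform on the tuples from $S$. Given all other coordinates, $\omega_i$ is uniform on $b-n+1\ge b/2$ nodes, which gives (7). Inequality (8) then admits the incidence vector of $E(S')$ for every $S'\subseteq S$.

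The size is $O(|\mathcal H||\mathcal G||\Gamma|p^2)=O(p^{\sigma+9/2}\log p)$, which is at most $p^{\sigma+5}$ for large $p$.

### 5.2. The gap

Fix a feasible point and put $\mu_2(u,v)=\mu(\omega_1=u,\omega_2=v)$. For weights $c$, define
$$\Phi(c)=\sum_{u\ne v}\mu_2(u,v)\,c_{uv},$$
where the sum is over ordered pairs. By (8), $c\cdot y\le\binom b2\Phi(c)$. Put
$$\Lambda=n!\,2^{4\sigma+1},\qquad\zeta=\frac{2\Lambda n}K+\frac{6\Lambda n^2}{\varepsilon b}.$$

**Proposition 5.1.** *If $c$ is $t$-sparse, then*
$$\Phi(c)\le\frac1{2\sigma-3}+2n\zeta+\frac{4n}{\varepsilon b}.$$

**Proof.** First note that
$$\text{if }|T|\le n,\text{ then at most }n/\varepsilon\text{ nodes }v\notin T\text{ have }c(v,T)>1. \tag{9}$$
Otherwise $T$ and $\lfloor n/\varepsilon\rfloor+1$ such nodes would violate sparsity.

Let $\mathcal A_k$ be the set of orderings of admissible $k$-sets. Choose $h$ by Corollary 4.3, so that each value of $h$ is taken on at most $\Lambda$ members of $\mathcal A_k$. For $T\in\mathcal A_k$, let $C_{T,g}$ be the level-$k$ cell, defined by $h$ and $g$, that contains the tuples beginning with $T$. Averaging over $g\in\mathcal G$, define
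$$
\begin{aligned}
P(T)&=\mathbb E_g\,\mu(C_{T,g}),\\
P(T;v)&=\mathbb E_g\,\mu(C_{T,g},\ \omega_{k+1}=v),\\
P(T;u,v)&=\mathbb E_g\,\mu(C_{T,g},\ \omega_{k+1}=u,\ \omega_{k+2}=v)\qquad(k<2\sigma).
\end{aligned}
$$
These numbers are nonnegative by (6), and they do not depend on the order of $T$. We show that they behave almost like the probabilities of a random sequence that is extended for as long as it stays admissible.

*Step 1: consistency.* Let $B_k(\gamma)$ be the set of tuples with $h(\omega_1)+\dots+h(\omega_k)=\gamma$. For each $g$ it is a disjoint union of cells. So the numbers $\mu(B_k(\gamma))$ are nonnegative and sum to 1, and $P(T)\le\mu(B_k(h(T)))$. Hence
$$\sum_{T\in\mathcal A_k}P(T)\le\Lambda. \tag{10}$$

Write $Tu$ for $T$ followed by $u$, and let $Tu\in\mathcal A_{k+1}$. The cells $C_{Tu,g}$ and $C_{T,g}$ have the same intersection with $\{\omega_{k+1}=u\}$. By (6),
$$P(Tu;v)\ge P(T;u,v),\qquad P(Tu)\ge P(T;u). \tag{11}$$
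More precisely,
$$P(Tu)-P(T;u)=\sum_{u'\ne u}\mathbb E_g\,\mu(C_{Tu,g},\ \omega_{k+1}=u').$$
The quantity being averaged vanishes unless $g(u')=g(u)$. It is always at most $\mu(B_{k+1}(h(Tu)),\ \omega_{k+1}=u')$, which does not depend on $g$. The difference is therefore at most $(2/K)\,\mu(B_{k+1}(h(Tu)))$, and
$$\sum_{Tu\in\mathcal A_{k+1}}\big(P(Tu)-P(T;u)\big)\le\frac{2\Lambda}K. \tag{12}$$

*Step 2: exceptional extensions.* Give each pair $(T,v)\in\mathcal A_k\times V$ the mass $P(T;v)$. Call the pair

- *continuing* if $Tv\in\mathcal A_{k+1}$;
- *exceptional* if $v\in T$, or if some entry $u$ of $Tv$ has $c(u,Tv)>1$;
- *terminal* otherwise.

We claim that the exceptional mass at level $k$ is at most $\zeta$. Summing (7) gives $P(T;v)\le(2/b)P(T)$. By (9) and (10), the pairs with $v\in T$ or $c(v,T)>1$ have mass at most $4\Lambda n/(\varepsilon b)$.

In the remaining exceptional pairs, $v\notin T$ and the offending entry $u$ lies in $T$. By symmetry, at the cost of a factor $k\le n$, we may assume that $T=T'u$. Replace $P(T'u;v)$ by $P(T';u,v)$. By (11) and (12), this loses at most $2\Lambda/K$ in total.

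By (7) and invariance under coordinate permutations, $P(T';u,v)\le(2/b)P(T';v)$. For given $T'$ and $v$, (9) allows at most $n/\varepsilon$ choices of $u$. By (10), the replaced terms sum to at most $2\Lambda n/(\varepsilon b)$. The exceptional mass is thus at most
$$\frac{4\Lambda n}{\varepsilon b}+n\Big(\frac{2\Lambda}K+\frac{2\Lambda n}{\varepsilon b}\Big)\le\zeta .$$

*Step 3: terminal extensions.* Let $\tau_k$ be the terminal mass at level $k$, and let $M_k=\sum_{T\in\mathcal A_k}P(T)$. We have $M_0=1$ and $M_n=0$, and (12) gives $M_{k+1}\le M_k-\tau_k+\zeta$. Hence
$$\sum_k\tau_k\le1+n\zeta. \tag{13}$$

If $(T,v)$ is terminal, then $c(E(T))\le c(E(Tv))<k+1-\sigma$. For $k\ge2$, the mean edge weight in $T$ is therefore at most
$$\frac{k+1-\sigma}{\binom k2}\le\frac1{2\sigma-3}. \tag{14}$$
Inequality (14) is equivalent to $(k-2\sigma+2)(k-2\sigma+3)\ge0$, which holds for every integer $k$.

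For $k\ge2$, let $\Theta_k=\sum_{T\in\mathcal A_k}P(T)\,c_{T_1T_2}$, where $T_1,T_2$ are the first two entries of $T$. Expand $P(T)=\sum_vP(T;v)$ and consider the three kinds of pairs.

- Continuing pairs contribute at most $\Theta_{k+1}$, by (11).
- Exceptional pairs contribute at most $\zeta$, since $c_{T_1T_2}\le1$.
- Terminal pairs and their masses are invariant under reordering $T$. So $c_{T_1T_2}$ may be replaced by the mean edge weight in $T$, and they contribute at most $\tau_k/(2\sigma-3)$.

Since $\Theta_n=0$, summing over $k$ and using (13) gives
$$\Theta_2\le\frac1{2\sigma-3}+2n\zeta .$$

Finally, if $c_{uv}\le1$, then $\{u,v\}$ is admissible, and (11) gives $\mu_2(u,v)=P(\emptyset;u,v)\le P(u;v)\le P(uv)$. These pairs contribute at most $\Theta_2$ to $\Phi(c)$. By (7) and (9), the pairs with $c_{uv}>1$ have total $\mu_2$-mass at most $2n/(\varepsilon b)$, and their weights are at most 2. □

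**Theorem 5.2.** *For every integer $s\ge8$ there is $b_0$ such that, for large $p$ and $b_0\le b\le p$, some relaxation of size at most $p^s$ has gap at most $b/(4(s-7))$.*

**Proof.** Use the formulation above with $\sigma=s-5$, and let $b\ge t/\varepsilon$. Given $c\ge0$ with $c\ne0$, scale it so that $\mathrm{OPT}(c)=(1-2\varepsilon)b$.

Take a maximal family of disjoint sets $U$ with $|U|\le t$ and $c(E(U))>(1-\varepsilon)|U|$, and let $Z$ be its union. Then $|Z|\le b$. Otherwise some subfamily would cover between $b-t$ and $b$ nodes, and would have weight more than $(1-\varepsilon)(b-t)\ge\mathrm{OPT}(c)$.

Obtain $c'$ from $c$ by setting the weights of all edges meeting $Z$ to zero. By maximality, $c'$ is $t$-sparse.

By (6) and (7), the numbers $\mu_1(v)=\mu(\omega_1=v)$ form a probability vector with entries at most $2/b$. Let $B$ consist of the $b$ nodes with the largest values of $c(v,Z)$. Then
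$$\Phi(c-c')\le\frac4b\sum_v\mu_1(v)\,c(v,Z)\le\frac8{b^2}\sum_{v\in B}c(v,Z)\le\frac{16}{b^2}\,c(E(B\cup Z)).$$
Since $|B\cup Z|\le2b$, averaging over its $b$-subsets gives $c(E(B\cup Z))\le6\,\mathrm{OPT}(c)\le6b$. So $\Phi(c-c')\le96/b$.

Choose $K$ and $b_0$ so large that $2n\zeta+4n/(\varepsilon b)+96/b\le\varepsilon$ for $b\ge b_0$. Applying Proposition 5.1 to $c'$, we obtain
$$\frac{c\cdot y}{\mathrm{OPT}(c)}\le\frac b{2(1-2\varepsilon)}\Big(\frac1{2\sigma-3}+\varepsilon\Big).$$
As $\varepsilon\to0$, the right side tends to $b/(4s-26)$. A sufficiently small $\varepsilon$, depending only on $s$, gives the claim. □

## 6. Comparison of natural, symmetric and general formulations

We first record two elementary upper bounds. The second uses a standard relaxation of Sherali–Adams type.

**Proposition 6.1.** *Let $2\le b\le p-1$.*

1. *The gap of (P1) is at most $b/2$.*
2. *For $2\le k\le b$, some symmetric relaxation of size $O(p^k)$ has gap at most $\dfrac{b(b-1)}{2(k-1)(b-k+1)}$.*

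**Proof.** 1. Add the $p$ inequalities in the second line of (P1) to twice the last inequality with $a=b-1$. As Park, Lee and Park observed, this gives $\sum_ix_i\le b$. If $x_i>0$, the numbers $y_{ij}/x_i$ lie in $[0,1]$ and sum to at most $b-1$. Hence $\sum_jc_{ij}y_{ij}\le x_i\,\mathrm{OPT}(c)$, and this also holds when $x_i=0$. Summing over $i$ gives $2\,c\cdot y\le b\,\mathrm{OPT}(c)$.

2. Take as variables a probability distribution $\mu$ on $k$-tuples of distinct nodes, invariant under coordinate permutations. Impose (8). For each $(k-1)$-tuple $T$ and each $v\notin T$, impose $\mu(Tv)\le\mu(T)/(b-k+1)$, where $\mu(T)$ is the marginal. The uniform distributions on tuples from $b$-sets show that this is a symmetric relaxation.

The $b-k+1$ largest values $c(v,T)$ with $v\notin T$ sum to at most $\mathrm{OPT}(c)$. Therefore
$$(k-1)\Phi(c)=\sum_{T,v}\mu(Tv)\,c(v,T)\le\frac{\mathrm{OPT}(c)}{b-k+1}.$$
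The claim follows from $c\cdot y\le\binom b2\Phi(c)$. □

The next result measures what is lost without additional variables.

**Proposition 6.2.** *Fix $\varepsilon>0$. For large $p$ and $2\le b\le p^{1/20}$, every relaxation in the edge variables alone with at most $e^{\sqrt p}$ inequalities has gap at least $(1-\varepsilon)(b-1)$.*

**Proof.** Put $B=\binom b2$. The polytope $\mathrm{CP}_b$ contains the origin and the unit vectors. So there are no nontrivial equations, and every valid inequality $a\cdot y\le a_0$ has $a_0\ge0$ and $a_e\le a_0$. If $a_0=0$, it holds for all $y\ge0$. Otherwise scale it so that $a_0=1$.

Replace each $a_e$ by $\max\{a_e,-B\}$. This strengthens the inequality on $y\ge0$. It remains valid, since a clique containing a changed edge has negative left side. Averaging over $\mathcal S$ shows that the mean coefficient is at most $1/B$.

Draw $N=\lfloor p^{0.95}\rfloor$ independent uniform edges, and form $y$ by placing mass $B/((1+\varepsilon)N)$ on each draw. By Hoeffding's inequality, a given inequality is violated with probability at most
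$$\exp\Big(-\frac{2N\varepsilon^2}{B^2(B+1)^2}\Big)\le\exp(-\varepsilon^2p^{0.55}).$$
So $y$ is feasible with probability tending to 1.

The expected fraction of draws that share a node with another draw is $O(N/p)=o(1)$. Let $c$ be the incidence vector of the remaining draws, which form a matching. Then $\mathrm{OPT}(c)\le b/2$, while $c\cdot y\ge(1-o(1))B/(1+\varepsilon)$ with probability tending to 1. □

**Theorem 6.3.** *Fix an integer $s\ge2$ and numbers $\varepsilon,C>0$. There are $b_0$ and $\kappa>0$ such that the following hold for large $p$ and $b_0\le b\le p^\kappa$, with gaps taken over nonnegative weights.*

1. *Every relaxation of size at most $p^s$ has gap at least $b/(4s)$. If $s\ge8$, some such relaxation has gap at most $b/(4(s-7))$.*
2. *Every symmetric relaxation of size less than $\binom p{s+1}$ has gap at least $(1-\varepsilon)b/(2(s-1))$. Some symmetric relaxation of size $O(p^s)$ has gap at most $(1+\varepsilon)b/(2(s-1))$.*
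3. *The gap of (P1) lies between $(1-\varepsilon)b/2$ and $b/2$. Every relaxation of size at most $Cp^2$ has gap at least $(1-\varepsilon)b/4$.*

**Proof.** 1. Apply Theorem 3.4 with $k=2s-1$ and $\alpha=1/(2s-1)$. Then
$$k+1-\alpha\Big(\binom{k+1}2-1\Big)=s+\alpha>s .$$
The gap is thus at least $(1-\varepsilon')(b-1)/(4s-2)$, where $\varepsilon'>0$ may be chosen freely. For small $\varepsilon'$ and large $b$, this exceeds $b/(4s)$. The upper bound is Theorem 5.2.

2. Apply case 2 of Theorem 3.4 with $k=s$ and $\alpha$ close to $1/(s-1)$. The upper bound is Proposition 6.1.

3. The bounds for (P1) follow from part 2 with $s=2$ and from Proposition 6.1. For the last claim, apply case 1 of Theorem 3.4 with $k=2$ and $\alpha$ slightly below $1/2$. It covers every exponent below $3-2\alpha$, and $3-2\alpha>2$. □

In particular, for every $s\ge14$ and in the range of Theorem 6.3, the formulation of Section 5 has a smaller gap than every symmetric relaxation of size at most $p^s$. The ratio of the two gaps tends to 2 as $s$ grows.

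## 7. Concluding remarks

For nonnegative weights and $b_0\le b\le p^\kappa$, we have determined the best gap at size $p^s$ up to a shift of 7 in $s$. The node variables of (P1) gain asymptotically a factor of at least two over every natural formulation of polynomial size. At quadratic size, asymptotically at most another factor of two is available, and only to formulations without symmetry.

We have not determined the best constant at quadratic size, which lies between $1/4$ and $1/2$. The lower bounds do not cover $b$ proportional to $p$, the regime of most experiments of Park, Lee and Park, and they do not cover semidefinite relaxations. Theorem 5.2 is an existence result with very large constants, and we make no claim about its use in computation.

## References

Alon, N. and Shikhelman, C. (2016). Many $T$ copies in $H$-free graphs. *Journal of Combinatorial Theory B* 121, 146–172.

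Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing* 48, 687–735.

Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U. and Vijayaraghavan, A. (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proceedings of STOC*.

Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A. and Zhou, Y. (2012). Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *Proceedings of SODA*.

Braun, G., Fiorini, S., Pokutta, S. and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research* 40, 756–772.

Brown-Cohen, J. and Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. *Proceedings of SODA*; arXiv:1911.02911.

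Bukh, B. and Conlon, D. (2018). Rational exponents in extremal graph theory. *Journal of the European Mathematical Society* 20, 1747–1757.

Carter, J.L. and Wegman, M.N. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences* 18, 143–154.

Chan, S.O., Lee, J.R., Raghavendra, P. and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63.

Chlamtáč, E. and Manurangsi, P. (2018). Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

Dijkhuizen, G. and Faigle, U. (1993). A cutting-plane approach to the edge-weighted maximal clique problem. *European Journal of Operational Research* 69, 121–130.

Dixon, J.D. and Mortimer, B. (1996). *Permutation Groups*. Springer, New York.

Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45, 1835–1869.

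Janzer, O., Sudakov, B. and Tomon, I. (2022). Small subgraphs with large average degree. arXiv:2207.02170.

Kaibel, V., Pashkovich, K. and Theis, D.O. (2012). Symmetry matters for sizes of extended formulations. *SIAM Journal on Discrete Mathematics* 26, 1361–1382.

Kim, J.H. and Vu, V.H. (2000). Concentration of multivariate polynomials and its applications. *Combinatorica* 20, 417–434.

Kothari, P.K. and Lin, A.D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Macambira, E.M. and de Souza, C.C. (2000). The edge-weighted clique problem: valid inequalities, facets and polyhedral computations. *European Journal of Operational Research* 123, 346–371.

Newman, I. (1991). Private vs. common random bits in communication complexity. *Information Processing Letters* 39, 67–71.

Park, K., Lee, K. and Park, S. (1996). An extended formulation approach to the edge-weighted maximal clique problem. *European Journal of Operational Research* 95, 671–682.

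Pelleriti, N. and Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Sherali, H.D. and Adams, W.P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* 3, 411–430.

Sørensen, M.M. (2004). New facets and a branch-and-cut algorithm for the weighted clique problem. *European Journal of Operational Research* 154, 57–70.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 441–466.
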